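\documentclass[english]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dK}{d_{\mathsf{K}}}
\newcommand{\dI}{d_{\mathsf{IK}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Berry--Esseen bounds for high-dimensional martingales\\ without a deterministic quadratic variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

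\begin{document}
\maketitle

\begin{abstract}
We study the central limit theorem over hyper-rectangles for martingales in $\R^d$ whose quadratic variation need not concentrate. The approximation is by a continuous martingale that draws on the same covariance matrices, and the error is measured in an integrated Kolmogorov distance. Suppose that the $n$ increments lie in $[-1,1]^d$ and that their conditional laws are selected, by an arbitrary adaptive rule, from a menu of $K\le\infty$ laws. Then the error is at most $C\log^2(3nd)\min\{(K/n)^{1/6},(d/n)^{1/4}\}$. Both thresholds are needed. For unrestricted menus the error can stay bounded away from zero once $d\ge Cn$, and already for $K,d\le n$ it can be as large as $n^{-o(1)}$. The optimal exponent below the thresholds is left open.
\end{abstract}

\section{Introduction}

This paper proves high-dimensional central limit theorems for martingales whose quadratic variation stays random, and locates the point at which such theorems break down. Let $\bm X_1,\dots,\bm X_n$, $n\ge2$, be martingale differences in $\R^d$ for a filtration $\{\mathscr F_k\}_{0\le k\le n}$, where $\mathscr F_0$ need not be trivial. Put
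\[
\bm S_k=\sum_{i\le k}\bm X_i,\qquad \bm V_k=\E[\bm X_k\bm X_k^\top\mid\mathscr F_{k-1}],\qquad
\bm W_k=\Big(\frac{\bm S_k}{\sqrt n},\ \frac1n\sum_{i\le k}\bm V_i\Big)\in\R^{d+d^2}.
\]
\citet{wu} compare $\bm S_n$ with the conditionally Gaussian martingale $\bm T_n=\sum_k\bm V_k^{1/2}\bm Z_k$, where the $\bm Z_k$ are independent standard Gaussian vectors. Their bounds over hyper-rectangles are polylogarithmic in $d$. They assume that $\sum_k\bm V_k$ is deterministic, and they point out that this is rarely realistic. Under adaptive sampling it can fail even asymptotically. We drop this hypothesis. Instead we specify which laws the increments may have, and say nothing about how these laws are selected.

\begin{assumption}\label{as:menu}
There is a nonempty set $\mathscr P$ of centered laws on $[-1,1]^d$, called the \emph{menu}, such that for every $k$ the conditional law of $\bm X_k$ given $\mathscr F_{k-1}$ lies in $\mathscr P$ almost surely. We write $K=|\mathscr P|\le\infty$, and $\Gamma$ for the closed convex hull of the covariance matrices of the laws in $\mathscr P$.
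\end{assumption}

No single Gaussian law can approximate all such martingales. The natural substitute is the class $\mathscr M(\Gamma)$ of continuous martingales $(\bm M_t)_{0\le t\le1}$, on arbitrary filtered spaces, with $\bm M_0=\bm 0$ and $\ip{\bm M}_t=\int_0^t\bm\gamma_s\,ds$ for a predictable $\Gamma$-valued process $\bm\gamma$. Every conditionally Gaussian martingale with conditional covariances in $\Gamma$, including $\bm T_n$, is after normalization of this form. We ask whether $\bm W_n$ is close in law to $\bm W(\bm M)=(\bm M_1,\ip{\bm M}_1)$ for some $\bm M\in\mathscr M(\Gamma)$.

Let $\mathscr H_p$ be the class of closed, possibly unbounded, hyper-rectangles $\mathcal A=\prod_j[a_j,b_j]$ in $\R^p$. For $t\in\R$ let $\mathcal A^t=\prod_j[a_j-t,b_j+t]$. Besides the Kolmogorov distance $\dK(\bm W,\bm W')=\sup_{\mathcal A}|\PP(\bm W\in\mathcal A)-\PP(\bm W'\in\mathcal A)|$, we use the \emph{integrated Kolmogorov distance}
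\begin{equation}\label{eq:dist}
\dI(\bm W,\bm W')=\sup_{\mathcal A\in\mathscr H_p}\int_\R\big|\PP(\bm W\in\mathcal A^t)-\PP(\bm W'\in\mathcal A^t)\big|\,dt .
\end{equation}
By monotonicity in $t$, a bound $\dI(\bm W,\bm W')\le\delta$ implies
\begin{equation}\label{eq:sandwich}
\PP(\bm W'\in\mathcal A^{-t})-\delta/t\le\PP(\bm W\in\mathcal A)\le\PP(\bm W'\in\mathcal A^{t})+\delta/t\qquad(\mathcal A\in\mathscr H_p,\ t>0).
\end{equation}
Some enlargement of the rectangles cannot be avoided here; see Remark~\ref{rem:atoms}.

When the quadratic variation is deterministic, the problem is by now well understood. \citet{kojevnikov} treated deterministic $\bm V_k$. \citet{wu} needed only a deterministic sum, and obtained the rates $n^{-1/8}$ and $n^{-1/4}$ under different moment and nondegeneracy conditions. Building on the independent case \citep{cckk}, \citet{susun} then found the exact worst-case rate for bounded increments, which is $n^{-1/2}$ up to logarithms of $n$ and $d$. A random quadratic variation is allowed by \citet{belloni}, \citet{cattaneo} and \citet{susun}, and in Wasserstein distances by \citet{fks} and \citet{bonis}. In all of these works the target is Gaussian, or a Gaussian mixture whose covariance is known at time zero. The fluctuation of the conditional covariances appears as an error term, and under Assumption~\ref{as:menu} that term can be of order one.

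In fixed dimension the approximation by $\mathscr M(\Gamma)$ is the central limit theorem for sublinear expectations of \citet{peng}. Related diffusion limits and representation theorems are used for adaptive experiments \citep{kuang,hirano}. Rates in Peng's theorem were obtained by \citet{fpss}, \citet{song}, \citet{krylov} and \citet{huang}. For general, possibly degenerate, menus and Lipschitz test functions, the best explicit rate we know of is $n^{-1/6}$, which improves to $n^{-1/4}$ when third moments vanish. These proofs use regularity theory or mollification for a fully nonlinear equation in $\R^d$, and they do not reach $d\gg n$. We are not aware of an earlier bound for this problem that is polylogarithmic in $d$.

We show that such bounds exist, and that they depend on the size of the menu. Theorem~\ref{thm:third} gives one under third moments, assuming only that the $\bm V_k$ lie in a polytope with few vertices. Our main upper bound, Theorem~\ref{thm:main}, holds under Assumption~\ref{as:menu} and has order $\min\{(K/n)^{1/6},(d/n)^{1/4}\}$ up to logarithms. Theorem~\ref{thm:dim} shows that for unrestricted menus the approximation fails at $d\asymp n$, even with uniformly nondegenerate covariances. One might still hope to replace $K$ by $\log K$, as happens for $d$. Theorem~\ref{thm:menu} rules this out. In particular, if $K$ and $d$ are powers of $n$, then a polynomial rate holds uniformly over menus exactly when one of the two exponents is less than one. The exponents in our upper and lower bounds on the rate do not match.

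{\bf Notation.} We put $\ell=\log(3nd)$ and $[n]=\{1,\dots,n\}$. For vectors, matrices and tensors, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, $|\cdot|$ is the Euclidean norm, and $\ip{\cdot,\cdot}$ is the entrywise inner product or, for continuous martingales, the covariation. We set $\sgn0=1$. The constants $c,C$ and those implied by $\lesssim$ are absolute unless stated otherwise.

\section{Problem setting and Results}\label{sec:setting}

For a menu $\mathscr P$, consider the set of laws of $\bm W_n$ allowed by Assumption~\ref{as:menu} and the set of laws of $\bm W(\bm M)$, $\bm M\in\mathscr M(\Gamma)$. Both sets are convex, because one may randomize at time zero. Let $\Delta_n(\mathscr P)$ be the Hausdorff distance between them with respect to $\dI$. Thus $\Delta_n(\mathscr P)<\delta$ implies that every $\bm W_n$ is within $\delta$ of one $\bm W(\bm M)$, simultaneously for all hyper-rectangles, and conversely.

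The two martingales need not select their covariances by the same rule. This freedom is necessary, since a rule can test whether an increment is integer valued.

\subsection{High-dimensional Berry--Esseen bounds for martingales with adaptively chosen covariances}

We begin with a bound that restricts only the conditional covariances and the third moments. Its rate in $n$ is slow, but the dimension enters only through a logarithm.

\begin{theorem}\label{thm:third}
Let $\Gamma$ be the convex hull of $K$ positive semi-definite matrices whose diagonal entries are at most one. Suppose that $\bm V_k\in\Gamma$ almost surely for all $k$. Put $B=1+\frac1n\sum_k\E\|\bm X_k\|_\infty^3$ and assume $K^4B^2\le n$. Then there is $\bm M\in\mathscr M(\Gamma)$ such that
\[
\dI(\bm W_n,\bm W(\bm M))\lesssim\ell^{3/2}\Big(\frac{K^4B^2}{n}\Big)^{1/14}.
\]
\end{theorem}

Under Assumption~\ref{as:menu} the approximation holds in both directions and for much larger $K$. The proof is in Appendix~\ref{app:main}.

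\begin{theorem}\label{thm:main}
For every menu $\mathscr P$ of $K\le\infty$ centered laws on $[-1,1]^d$,
\[
\Delta_n(\mathscr P)\lesssim\ell^2\min\Big\{\Big(\frac Kn\Big)^{1/6},\ \Big(\frac dn\Big)^{1/4}\Big\}.
\]
\end{theorem}

No lower bound on the covariances is needed. The second term covers every martingale with increments in $[-1,1]^d$. For fixed $d$, the proof also gives the rate $C_d\,n^{-1/4}\log^2n$ in Peng's theorem for all $1$-Lipschitz test functions, for bounded increments with arbitrary third moments; see the end of Appendix~\ref{app:main}.

\begin{remark}\label{rem:atoms}
Theorem~\ref{thm:main} is false for $\dK$, even when $K=d=2$. Let $\mathscr P$ consist of the point mass at zero and the uniform law on $\{\pm1\}^2$, and stop after one step. Then $\bm S_n/\sqrt n$ has four atoms away from the origin. Each $\bm M\in\mathscr M(\Gamma)$ is a time-changed planar Brownian motion and misses these points. Hence $\dK(\bm S_n/\sqrt n,\bm M_1)\ge1/4$ for all $n$.
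\end{remark}

The proof of Theorem~\ref{thm:main} treats the choice of laws as a control problem and replaces each maximum in the dynamic program by a soft maximum. A third-order Taylor expansion of the resulting value function would lose powers of $K$, as it does in Theorem~\ref{thm:third}. We use the structure of the Hessian instead. Apart from a bounded term, it is an average of sums of matrices $\bm D\bm D^\top$, where the vectors $\bm D$ are increments of a martingale in the $\ell_1$ ball. An entropy bound controls $\sum\|\bm D\|_1^2$. A restricted isometry inequality then shows that such a Hessian can hardly distinguish the realized covariance from the predictable one.

The next two theorems show that neither threshold in Theorem~\ref{thm:main} can be moved by a power of $n$.

\begin{theorem}\label{thm:dim}
For all $n\ge2$ and $d\ge Cn$ there are a finite menu and a sequence satisfying Assumption~\ref{as:menu} with the following properties. All matrices in $\Gamma$ have the same diagonal and have smallest eigenvalue at least $1/4$. For every $\bm M\in\mathscr M(\Gamma)$,
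\[
\dI(\bm S_n/\sqrt n,\bm M_1)\ge c\qquad\text{and}\qquad\dK(\bm S_n/\sqrt n,\bm M_1)\ge c .
\]
\end{theorem}

This example satisfies the moment and nondegeneracy conditions under which \citet{wu} prove the rate $n^{-1/4}$. So the deterministic quadratic variation does more in their theorem than make the target Gaussian. Without it, no choice of conditionally Gaussian martingale with covariances in $\Gamma$ gives a bound that is polylogarithmic in $d$.

The menu in Theorem~\ref{thm:dim} is exponentially large. Our second main result shows that a menu of size $n$ already does nearly as much damage.

\begin{theorem}\label{thm:menu}
For every $\varepsilon>0$ there is $m_0$ such that the following holds for all $n\ge m\ge m_0$. There are a menu of at most $m$ symmetric laws in dimension at most $m$, and a sequence satisfying Assumption~\ref{as:menu}, such that
\[
\dI(\bm S_n/\sqrt n,\bm M_1)\ge m^{-\varepsilon}\sqrt{m/n}\qquad\text{for every }\bm M\in\mathscr M(\Gamma).
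\]
\end{theorem}

We add three comments.
\begin{itemize}
\item Fix $a,b>0$. By Theorems~\ref{thm:main} and~\ref{thm:menu}, the supremum of $\Delta_n(\mathscr P)$ over menus with $K\le n^a$ and $d\le n^b$ is $O(n^{-c})$ for some $c=c(a,b)>0$ if and only if $\min(a,b)<1$.
\item The martingale in Theorem~\ref{thm:menu} first makes many small jumps that a continuous martingale cannot imitate. Each jump is too small to be seen through hyper-rectangles. The martingale then certifies all of them by answering a sequence of random challenges, until the evidence is contained in two numbers. The recursion is modeled on the sum-check protocol of \citet{lfkn}.
\item Both lower bounds concern approximation by one martingale over all hyper-rectangles at once. They do not address a single hyper-rectangle fixed in advance. We also do not know whether the condition $K^4B^2\ll n$ in Theorem~\ref{thm:third} can be relaxed to $K\ll n$ for bounded increments.
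\end{itemize}

\subsection{Application to martingales generated from controlled Markov chains}

Consider a Markov decision process with $K$ state--action pairs. At each step one observes a centered vector in $[-1,1]^d$ whose conditional law depends only on the current pair. Assumption~\ref{as:menu} then holds for every history-dependent policy, with no ergodicity or mixing condition. Theorem~\ref{thm:main} and \eqref{eq:sandwich} give the following calibration of simultaneous confidence regions.

\begin{corollary}
Let $\mathscr P$ be a menu of $K$ centered laws on $[-1,1]^d$. Put $\delta=C\ell^2(K/n)^{1/6}$ and $\pi(\mathcal A)=\sup_{\bm M\in\mathscr M(\Gamma)}\PP(\bm W(\bm M)\notin\mathcal A)$. For all $\mathcal A\in\mathscr H_{d+d^2}$ and $t>0$,
\[
\pi(\mathcal A^{t})-\delta/t\le\sup\PP(\bm W_n\notin\mathcal A)\le\pi(\mathcal A^{-t})+\delta/t,
\]
where the supremum is over all sequences satisfying Assumption~\ref{as:menu}.
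\end{corollary}

The function $\pi$ depends only on the $K$ covariance matrices. The upper bound applies to every policy in the decision process. The lower bound shows that this calibration is tight, up to the stated errors, when the $K$ laws can be chosen freely, as in a bandit experiment.

\appendix

\section{Preliminary facts}

\begin{theorem}[{\citealp{jn}}]\label{thm:nem}
Square integrable martingale differences $\bm D_k$ in $\R^p$ satisfy $\E\|\sum_k\bm D_k\|_\infty^2\le C\log(3p)\sum_k\E\|\bm D_k\|_\infty^2$.
\end{theorem}

\begin{theorem}[{\citealp[Theorems 3.9 and 4.1]{last}}]\label{thm:mecke}
Let $\mathsf N$ be a Poisson process with finite intensity $\nu$. For bounded $\phi$ we have $\E e^{\mathsf N\phi}=\exp\{\nu(e^\phi-1)\}$, where $\nu\phi=\int\phi\,d\nu$. For integrable $g$ we have the Mecke formula $\E\sum_{z\in\mathsf N}g(z,\mathsf N)=\int\E g(z,\mathsf N+\delta_z)\,\nu(dz)$.
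\end{theorem}

\begin{theorem}[{\citealp{fan}}]\label{thm:fan}
Let $F$ be compact and convex, and let $\mathscr Q$ be convex. Let $\Phi:F\times\mathscr Q\to\R$ be affine in each argument and continuous in the first. Then $\inf_{\mathscr Q}\sup_F\Phi=\sup_F\inf_{\mathscr Q}\Phi$.
\end{theorem}

\begin{theorem}[{\citealp[Section 8.3]{vershynin}}]\label{thm:vc}
Over a class of sets of VC dimension $v$, the expected uniform deviation of the empirical measure of $M$ independent samples from their law is at most $C\sqrt{v/M}$.
\end{theorem}

We also use without comment the inequalities of Hoeffding and Azuma, and the bound $\PP(|M_1|>u,\ \ip{M}_1\le v)\le2e^{-u^2/(2v)}$ for a continuous real martingale started at zero.

\section{Proofs}

\subsection{Smoothing and soft value functions}

We write a state as $\bm w=(\bm x,\bm Q)\in\R^{d+d^2}$. The symbol $\nabla$, and shifts by vectors of $\R^d$, act on $\bm x$ only. Lipschitz constants refer to $\|\cdot\|_\infty$. Let $\mathscr C_\alpha$ be the class of $1$-Lipschitz $C^3$ functions of $\bm w$ with $\|\nabla^2f\|_1\le\alpha$ and $\|\nabla^3f\|_1\le\alpha^2$ everywhere.

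\begin{lemma}\label{lem:dual}
Let $\mathscr Q$ be a convex set of laws on $\R^{d+d^2}$ with uniformly bounded second moments, and let $\mu$ have a finite second moment. For every $\alpha>0$,
\[
\inf_{\nu\in\mathscr Q}\dI(\mu,\nu)\le\sup_{f\in\mathscr C_\alpha}\Big\{\mu f-\sup_{\nu\in\mathscr Q}\nu f\Big\}+\frac{C\log(3d)}{\alpha}.
\]
\end{lemma}

\begin{proof}
For a hyper-rectangle other than the whole space, $\mathcal A^t=\{\phi_{\mathcal A}\le t\}$ with $\phi_{\mathcal A}(\bm w)=\max_j\max(w_j-b_j,a_j-w_j)$. By Kantorovich duality on the line, $\dI(\mu,\nu)$ is the supremum of $\mu f-\nu f$ over $f=g\circ\phi_{\mathcal A}$ with $g$ $1$-Lipschitz and $f(\bm0)=0$. The closed convex hull $F$ of these functions is compact in the norm $\sup_{\bm w}|f(\bm w)|/(1+|\bm w|^2)$. Theorem~\ref{thm:fan} shows that the left side equals $\sup_{f\in F}\{\mu f-\sup_\nu\nu f\}$. The expression in braces is continuous in this norm, so finite convex combinations suffice.

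As in \citet{cck}, replace the maximum in $\phi_{\mathcal A}$ by a log-sum-exp with parameter $c\alpha$. Its first three derivative tensors have $\ell_1$ norms at most $1$, $2c\alpha$ and $6c^2\alpha^2$. Also mollify $g$ at scale $1/(c\alpha)$. For small $c$ the composition lies in the convex class $\mathscr C_\alpha$, and it is uniformly within $C\log(3d)/\alpha$ of $g\circ\phi_{\mathcal A}$.
\end{proof}

Accordingly we study
\[
U(f)=\sup_{\bm M\in\mathscr M(\Gamma)}\E f(\bm W(\bm M)),\qquad U_n(f)=\sup\E f(\bm W_n),
\]
where the second supremum is over sequences satisfying Assumption~\ref{as:menu}.

Both will be compared with games of the following kind. There are $m$ rounds and $K$ arms. In each round the player picks an arm $a$, and an independent increment with a law depending on $a$ is added to the state. Let $P^a$ be the corresponding convolution operator. The \emph{value} is the largest expected terminal payoff $f$, starting from $\bm0$. It is computed by iterating $\phi\mapsto\max_aP^a\phi$. The \emph{soft value functions} are
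\begin{equation}\label{eq:soft}
u_m=f,\qquad u_j=\frac1\beta\log\sum_{a=1}^K\exp(\beta P^au_{j+1}),\qquad 0\le j<m .
\end{equation}

\begin{lemma}\label{lem:soft}
Let $f\in\mathscr C_\beta$. Each $u_j$ is $1$-Lipschitz, $u_j\ge P^au_{j+1}$ for all $a$, and $u_0(\bm0)$ is within $m\log K/\beta$ of the value. For $\|\bm v\|_\infty\le1$ we have $|\partial^2_{\bm v}u_j|\le2\beta$ and $|\partial^3_{\bm v}u_j|\le14\beta^2$, uniformly in $m$ and $K$.
\end{lemma}

\begin{proof}
Only the last assertion needs an argument. For a function $u$ put
\[
p=\partial_{\bm v}u,\qquad q=\partial^2_{\bm v}u/\beta,\qquad r=\partial^3_{\bm v}u/\beta^2,\qquad s=q+p^2,\qquad t=r+3pq+p^3 .
\]
Convolution averages $(p,q,r)$. The soft maximum averages $(p,s,t)$, because these are the quantities $\beta^{-i}e^{-\beta u}\partial^i_{\bm v}e^{\beta u}$ for $i=1,2,3$. Consider the closed region
\[
|p|\le1,\qquad q\ge-1,\qquad s\le2,\qquad |r|+s^2+9p^2\le14 .
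\]
It contains the values for $f$, so it suffices to show that it is convex in both coordinate systems. The first three constraints are convex in both. In the coordinates $(p,q,r)$, the function $s^2+9p^2=(s+1)^2-2q-1+7p^2$ is convex, since $s+1$ is convex and nonnegative. In the coordinates $(p,s,t)$ we have $r=t-3ps+2p^3$. The Hessian of $\pm r+s^2+9p^2$ in $(p,s)$ has diagonal entries $18\pm12p\ge6$ and $2$, and off-diagonal entry $\mp3$. It is therefore positive definite.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:third}}

Let $\bm\Sigma_1,\dots,\bm\Sigma_K$ generate $\Gamma$. Define commuting semigroups by $P^a_s\phi(\bm x,\bm Q)=\E\phi(\bm x+(s\bm\Sigma_a)^{1/2}\bm Z,\bm Q+s\bm\Sigma_a)$, with $\bm Z$ standard Gaussian. Let $V^1_m(f)$ be the value of the $m$-round game with operators $P^a_{1/m}$. Every strategy in this game gives an element of $\mathscr M(\Gamma)$, so $V^1_m\le U$.

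\begin{proposition}\label{prop:lind}
Let $\bm V_k\in\Gamma$ for all $k$, and let $m\ge K$ and $f\in\mathscr C_\beta$. Then
\begin{align}
\E f(\bm W_n)&\le V^1_m(f)+C\Big(\sqrt{\frac{K\log(3d)}{m}}+\frac{m\log K}{\beta}+\frac{\beta^2B\log^{3/2}(3d)}{\sqrt n}\Big),\label{eq:lind}\\
U(f)&\le V^1_m(f)+C\sqrt{K\log(3d)/m}.\label{eq:gbatch}
\end{align}
\end{proposition}

\begin{proof}
\citet{wu} complete $\bm S_k$ by a Gaussian vector carrying all the remaining covariance. That covariance is now unknown, so we keep a small Gaussian reserve for each arm and refill it when it runs out.

Write $\bm V_k=\sum_a\pi_{k,a}\bm\Sigma_a$ with predictable convex weights, and put
\[
T_a(k)=\frac1n\sum_{i\le k}\pi_{i,a},\qquad j_a(k)=\lceil mT_a(k)\rceil,\qquad r_a(k)=\frac{j_a(k)}m-T_a(k),\qquad j(k)=\sum_aj_a(k)\le m+K.
\]
Let $u_0,\dots,u_{m+K}$ be the soft value functions for $m+K$ rounds with operators $P^a_{1/m}$. The function $\psi_k=\prod_aP^a_{r_a(k)}u_{j(k)}$ is $\mathscr F_{k-1}$-measurable. Apply $u_j\ge P^a_{1/m}u_{j+1}$ exactly $j_a(k)-j_a(k-1)$ times for each $a$. This gives $\psi_{k-1}\ge\prod_aP^a_{\pi_{k,a}/n}\psi_k$.

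The last product adds $(\bm V_k^{1/2}\bm Z/\sqrt n,\bm V_k/n)$ to the state, while the martingale adds $(\bm X_k/\sqrt n,\bm V_k/n)$. The first two conditional moments agree. By Taylor's formula and Lemma~\ref{lem:soft},
\[
\E\psi_k(\bm W_k)\le\E\psi_{k-1}(\bm W_{k-1})+C\beta^2n^{-3/2}\big(\E\|\bm X_k\|_\infty^3+\log^{3/2}(3d)\big).
\]
Gaussian play of total duration $K/m$ moves the state by at most $e:=C\sqrt{K\log(3d)/m}$ in expected sup norm. At time $n$, the reserves and the unplayed rounds have total duration $K/m$, so $\psi_n\ge f-e$. Similarly, $\psi_0(\bm0)=u_0(\bm0)\le V^1_m(f)+e+2m\log K/\beta$. Summing over $k$ proves \eqref{eq:lind}.

For $\bm M\in\mathscr M(\Gamma)$, apply \eqref{eq:lind} to $\bm X_k=\sqrt{n'}(\bm M_{k/n'}-\bm M_{(k-1)/n'})$, $k\le n'$. Here $\bm V_k\in\Gamma$, $B\lesssim\log^{3/2}(3d)$, and $\frac1{n'}\sum_k\bm V_k\to\ip{\bm M}_1$ in $L^2$. Letting $n'\to\infty$ and then $\beta\to\infty$ gives \eqref{eq:gbatch}.
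\end{proof}

Put $\epsilon=(K^4B^2/n)^{1/14}\le1$, $m=\lceil K/\epsilon^2\rceil$ and $\alpha=\beta=K/\epsilon^3$. Then $\beta^2B/\sqrt n=\epsilon$, and Theorem~\ref{thm:third} follows from \eqref{eq:lind} and Lemma~\ref{lem:dual}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

In Steps 1--3 the menu $\{\mu_1,\dots,\mu_K\}$ is finite, with covariance matrices $\bm\Sigma_a$.

\paragraph{Step 1: Interpolate between Poisson and Gaussian rounds.}
For $\theta\in[0,1]$ let $(p_0,p_1,p_2)=((1-\theta)^2,2\theta(1-\theta),\theta^2)$. A round with arm $a$ adds $(\bm Y,\bm\Sigma_a/m)$ to the state, where $\bm Y$ is the sum of three independent terms:
\begin{itemize}
\item[(0)] $n^{-1/2}\sum\bm x$, over a Poisson process with intensity $p_0\frac nm\mu_a(d\bm x)$;
\item[(1)] $n^{-1/2}\sum t\bm x$, over a Poisson process on $[0,1]\times[-1,1]^d$ with intensity $3p_1\frac nm\,dt\,\mu_a(d\bm x)$;
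\item[(2)] a centered Gaussian vector with covariance $p_2\bm\Sigma_a/m$.
\end{itemize}
Let $V^\theta_m(f)$ be the value of this $m$-round game. For $\theta=1$ this agrees with the earlier notation. The other endpoint is described by the following lemma, proved in Appendix~\ref{app:support}.

\begin{lemma}\label{lem:batch}
If $f$ is $1$-Lipschitz and $K_*=\min(K,n)\le m$, then $|U_n(f)-V^0_m(f)|\lesssim\sqrt\ell\,(n^{-1/4}+\sqrt{K_*/m})$.
\end{lemma}

Steps 2 and 3 compare the two endpoints.

\begin{proposition}\label{prop:key}
Let $\sqrt\ell\le\alpha\le\beta\le n^{C_0}$, $m\le n^{C_0}$, $0<\gamma\le1/2$ and $f\in\mathscr C_\alpha$. With a constant depending only on $C_0$,
\[
|V^0_m(f)-V^1_m(f)|\lesssim\frac{m\log K}\beta+\frac{\sqrt\ell}\alpha+\gamma\alpha+\frac{\ell^6\min(\beta,d\alpha)}{\gamma n}.
\]
\end{proposition}

\paragraph{Step 2: Represent the Hessian.}
Fix $\theta\in(0,1)$ and define $u_j$ by \eqref{eq:soft}. Consider the chain $\bm R_j=(\bm x_j,\bm Q_j)$ that starts at $(\bm Z/\alpha,\bm0)$ and picks arm $a_j=a$ with probability $\exp\{\beta(P^au_{j+1}-u_j)(\bm R_j)\}$. Let $\mathscr G_j$ be generated by $\bm Z$ and by all the randomness in rounds $0,\dots,j-1$. Put
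\[
\bm D_j=\nabla P^{a_j}u_{j+1}(\bm R_j)-\nabla u_j(\bm R_j).
\]
Differentiating \eqref{eq:soft} once and twice, and iterating, gives
\begin{equation}\label{eq:hess}
\nabla u_j(\bm R_j)=\E[\nabla f(\bm R_m)\mid\mathscr G_j],\qquad
\nabla^2u_j(\bm R_j)=\E\Big[\nabla^2f(\bm R_m)+\beta\sum_{i=j}^{m-1}\bm D_i\bm D_i^\top\,\Big|\,\mathscr G_j\Big].
\end{equation}
We claim that
\begin{equation}\label{eq:G}
G:=\beta\,\E\sum_i\|\bm D_i\|_1^2\lesssim\ell\min(\beta,d\alpha).
\end{equation}

The first bound is the entropy estimate for martingales of probability vectors \citep[see][]{neyman}. Since $\|\nabla f\|_1\le1$, we can write $\nabla f(\bm R_m)$ as the mean of a random probability vector on $\{\bm0,\pm\bm e_1,\dots,\pm\bm e_d\}$. Take its conditional expectations along $\mathscr G_0\subset\mathscr G_0\vee\sigma(a_0)\subset\mathscr G_1\subset\cdots$. The expected relative entropy of each term with respect to the previous one equals the expected drop in entropy. These drops sum to at most $\log(2d+1)$. Each $\bm D_i$ is the change in the mean at one of the steps, so Pinsker's inequality gives $G\le2\beta\log(2d+1)$.

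For the second bound, take the trace in \eqref{eq:hess} at $j=0$ and integrate by parts in $\bm Z$:
\[
G\le d\,\beta\,\E\sum_i|\bm D_i|^2\le d\big(\alpha+\alpha\,\E\ip{\bm Z,\nabla u_0(\bm R_0)}\big)\lesssim d\alpha\sqrt\ell .
\]

For a probability measure $k$ on $[0,1]$, define
\[
I(k)=\frac1m\,\E\sum_{j=0}^{m-1}\iint\bm x^\top\nabla^2u_{j+1}\Big(\bm R_{j+1}+\frac{t\bm x}{\sqrt n}\Big)\bm x\ \mu_{a_j}(d\bm x)\,k(dt).
\]
We need five such measures:
\[
k_0=2(1-t)\,dt,\quad k_1=3(1-t)^2\,dt,\quad k_2=\delta_0,\quad k_3=dt,\quad k_4=\tfrac32(1-t^2)\,dt .
\]
Differentiating \eqref{eq:soft} in $\theta$ gives $\partial_\theta\E u_0(\bm R_0)=\E\sum_j((\partial_\theta P^{a_j})u_{j+1})(\bm R_j)$. The partial derivatives of $P^a\phi$ in $p_0,p_1,p_2$ are $P^a$ applied, respectively, to
\[
\frac nm\int\!\Big[\phi\Big(\cdot+\frac{\bm x}{\sqrt n}\Big)-\phi\Big]\mu_a(d\bm x),\qquad
\frac{3n}m\iint\!\Big[\phi\Big(\cdot+\frac{t\bm x}{\sqrt n}\Big)-\phi\Big]\mu_a(d\bm x)\,dt,\qquad
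\frac{\ip{\bm\Sigma_a,\nabla^2\phi}}{2m}.
\]
Since $\mu_a$ is centered, Taylor's formula with integral remainder yields
\begin{equation}\label{eq:deriv}
\partial_\theta\E u_0(\bm R_0)=\frac12\sum_{i=0}^2p_i'(\theta)I(k_i),\qquad\text{where}\quad\sum_ip_i'=0,\quad|p_i'|\le2.
\end{equation}
Next, by \eqref{eq:hess}, $\E\ip{\nabla f(\bm R_m),\bm x_m-\bm x_0}=\sum_j\E\ip{\nabla u_{j+1}(\bm R_{j+1}),\bm x_{j+1}-\bm x_j}$. Apply the Mecke formula to the terms (0) and (1) of each increment. As $\mu_a$ is centered, we may then subtract $\nabla u_{j+1}(\bm R_{j+1})$ from the shifted gradient and write the difference as an integral of the Hessian. Apply Gaussian integration by parts to the term (2). We obtain
\begin{equation}\label{eq:stein}
p_0I(k_3)+p_1I(k_4)+p_2I(k_2)=\E\ip{\nabla f(\bm R_m),\bm x_m-\bm x_0}\le\E\|\bm x_m-\bm x_0\|_\infty\lesssim\sqrt\ell .
\end{equation}
The last step uses Theorem~\ref{thm:nem} for the individual Poisson jumps, and a sub-Gaussian bound for the Gaussian terms.

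\paragraph{Step 3: Show that the five numbers $I(k_i)$ nearly agree.}
Let $k$ be the density of $k_0$, $k_1$, $k_3$ or $k_4$, so that $0\le k\le3$. Let $\mathsf N_i$ be the set of points of type (1) in rounds $0,\dots,i-1$, and put
\[
\widehat{\bm Q}_i=\frac1{3p_1n}\sum_{(t,\bm x)\in\mathsf N_i}k(t)\,\bm x\bm x^\top .
\]
The compensator of $\widehat{\bm Q}_i$ is $\bm Q_i$, and $\widehat{\bm Q}_i$ plays the role that a Stein kernel plays in \citet{fk}. Indeed, the Mecke formula gives $I(k)=\sum_j\E\ip{\nabla^2u_{j+1}(\bm R_{j+1}),\widehat{\bm Q}_{j+1}-\widehat{\bm Q}_j}$. Inserting \eqref{eq:hess} and exchanging the sums, we get
\begin{equation}\label{eq:I}
\begin{aligned}
I(k)&=\E\ip{\nabla^2f(\bm R_m),\widehat{\bm Q}_m}+\beta\,\E\sum_i\bm D_i^\top\widehat{\bm Q}_i\bm D_i,\\
I(k_2)&=\E\ip{\nabla^2f(\bm R_m),\bm Q_m}+H,\qquad H:=\beta\,\E\sum_i\bm D_i^\top\bm Q_i\bm D_i\ge0 .
\end{aligned}
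\end{equation}
The following restricted isometry inequality is proved in Appendix~\ref{app:support}.

\begin{lemma}\label{lem:rip}
With probability at least $1-n^{-4C_0-2}$, for all $i\le m$ and all $\bm v\in\R^d$,
\[
|\bm v^\top(\widehat{\bm Q}_i-\bm Q_i)\bm v|\le\gamma\,\bm v^\top\bm Q_i\bm v+\frac{C\ell^4}{\gamma p_1n}\|\bm v\|_1^2 ,
\]
where $C$ depends only on $C_0$.
\end{lemma}

Apply it to $\bm v=\bm D_i$. Apply it also to $\bm v=(\bm e_j\pm\bm e_{j'})/2$, which bounds $\|\widehat{\bm Q}_m-\bm Q_m\|_\infty$. The variable $\max_i\|\widehat{\bm Q}_i-\bm Q_i\|_\infty$ has $L^2$ norm at most $C/p_1$, and $\|\bm D_i\|_1\le2$. Hence the exceptional event contributes at most $C\beta m\,n^{-2C_0-1}/p_1\le C/(p_1n)$ to the difference of the two lines of \eqref{eq:I}. With \eqref{eq:G} we conclude that
\begin{equation}\label{eq:close}
|I(k)-I(k_2)|\le\gamma H+\mathcal E,\qquad\mathcal E:=C\gamma\alpha+\frac{C\ell^5\min(\beta,d\alpha)}{\gamma p_1n}.
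\end{equation}
By \eqref{eq:I} and \eqref{eq:close}, the left side of \eqref{eq:stein} is at least $(1-\gamma)H-\alpha-\mathcal E$. Therefore $H\lesssim\alpha+\mathcal E$. Substituting this into \eqref{eq:close} and using \eqref{eq:deriv} gives $|\partial_\theta\E u_0(\bm R_0)|\lesssim\mathcal E$.

Use this bound on $[\theta_0,1-\theta_0]$ with $\theta_0=1/(n\beta)$, where $\int d\theta/p_1\lesssim\ell$. On the rest of $[0,1]$ use $|I(k_i)|\le2\beta$ from Lemma~\ref{lem:soft}. Finally, $\E u_0(\bm R_0)$ is within $m\log K/\beta+C\sqrt\ell/\alpha$ of $V^\theta_m(f)$. This proves Proposition~\ref{prop:key}.

\paragraph{Step 4: Complete the proof.}
Let $\delta$ be either $\ell^2(K/n)^{1/6}$ or $\ell^2(d/n)^{1/4}$. Since $\E\|\bm W_n\|_\infty+\E\|\bm W(\bm M)\|_\infty\lesssim\sqrt\ell$, we may assume $\delta\le\sqrt{\ell/2}$. In particular $\ell\le n$. Put $\alpha=\ell/\delta$ and $\gamma=\delta^2/\ell$. By Lemma~\ref{lem:dual}, applied in both directions, it suffices to prove
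\begin{equation}\label{eq:goal}
|U_n(f)-U(f)|\lesssim\delta\qquad\text{for all }f\in\mathscr C_\alpha .
\end{equation}

\emph{The case $\delta=\ell^2(K/n)^{1/6}$.} Here $K\le n$. Take $m=\lceil K\ell/\delta^2\rceil$ and $\beta=m\ell/\delta$. The last term in Proposition~\ref{prop:key} is at most $C\ell^9K/(n\delta^5)\lesssim\delta$. Its other terms are also $O(\delta)$, and so are the errors in Lemma~\ref{lem:batch} and \eqref{eq:gbatch}. This gives \eqref{eq:goal}.

\emph{The case $\delta=\ell^2(d/n)^{1/4}$.} Here $d\le n$, but the menu may be infinite. Fix $f$ and a large absolute integer $C_1$. We first select a finite submenu $\mathscr P'$. The dynamic programming functions for $U_n(f)$ are $1$-Lipschitz, and all reachable states satisfy $\|\bm w\|_\infty\le\sqrt n$. For each time, and each point of an $n^{-2}$-net of this cube, include a law that is optimal there up to $n^{-2}$. Also include laws whose covariances form an $n^{-C_1-1}$-net, in $\|\cdot\|_\infty$, of the covariances of $\mathscr P$. Then $\log|\mathscr P'|\lesssim d^2\ell$, and restricting to $\mathscr P'$ changes $U_n(f)$ by at most $3/n$.

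Play the games with $\mathscr P'$, taking $m=n^{2C_1+2}$ and $\beta=\max(\alpha,nm\log|\mathscr P'|)\le n^C$. The last term in Proposition~\ref{prop:key} is at most $\ell^8d/(n\delta^3)=\delta$. With Lemma~\ref{lem:batch} we get $|U_n(f)-V^1_m(f)|\lesssim\delta$. As before $V^1_m\le U$, so it remains to bound $U(f)$ from above.

For this a crude mollification, as in \citet{krylov}, is enough. Take the exact value functions of the Gaussian game, convolve them with $\mathcal N(\bm0,n^{-2}\bm I_{d+d^2})$, and call the results $w_j$. This changes them by $O(\sqrt\ell/n)$ and preserves the inequalities $w_j\ge P^a_{1/m}w_{j+1}$. The derivatives of $w_j$ of orders one to three, in all variables, are $O(n^2)$. For $\bm M\in\mathscr M(\Gamma)$ put $\bm R_j=(\bm M_{j/m},\ip{\bm M}_{j/m})$. If $C_1$ is large enough, Taylor's formula gives
\[
\Big|\E[w_{j+1}(\bm R_{j+1})\mid\mathscr F_{j/m}]-w_{j+1}(\bm R_j)-\tfrac1m\ip{\bm L_j,\bm\gamma_j}\Big|\le n^{C_1}m^{-3/2}=\frac1{nm}
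\]
for some $\bm\gamma_j\in\Gamma$, where $\bm L_j=(\frac12\nabla^2+\nabla_{\bm Q})w_{j+1}(\bm R_j)$ satisfies $\|\bm L_j\|_1\le n^{C_1}$. The same expansion holds for $P^a_{1/m}w_{j+1}(\bm R_j)$ with $\bm\Sigma_a$ in place of $\bm\gamma_j$. Moreover $\ip{\bm L_j,\bm\gamma_j}\le\max_a\ip{\bm L_j,\bm\Sigma_a}+1/n$. Hence $\E w_{j+1}(\bm R_{j+1})\le\E w_j(\bm R_j)+3/(nm)$. Summing over $j$ gives $U(f)\le V^1_m(f)+C\sqrt\ell/n$, and \eqref{eq:goal} follows. \qed

\medskip
By mollification, every $1$-Lipschitz function is uniformly within $C_d/\alpha$ of $\mathscr C_\alpha$. So for fixed $d$, \eqref{eq:goal} gives $|U_n(f)-U(f)|\le C_d\,n^{-1/4}\log^2n$ for all such $f$, as stated in Section~\ref{sec:setting}.

\subsection{Proof of Theorem~\ref{thm:dim}}

Let $D$ be a power of two with $C_2n\le D<2C_2n$, where $C_2$ is a large constant. We work in dimension $2D+1$; any further coordinates are filled with independent signs. Let $\bm h$ be a uniformly chosen row of a $D\times D$ Hadamard matrix, multiplied by a random sign. Its covariance is $\bm I$. Let $\mathcal W\subset\{\pm1\}^D$ be the set of sign patterns of sums of at most $n$ signed rows. Then
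\[
\log|\mathcal W|\le\log\binom{2D+n}{n}\le n\log(3eD/n).
\]
For $\bm w\in\mathcal W$ let $\mu_{\bm w}$ be the law of $(\bm h,\ (\epsilon\bm w+\bm\xi)/2,\ (\epsilon+\xi_0)/2)$, where $\epsilon,\xi_0,\dots,\xi_D$ are independent signs, independent of $\bm h$. The covariance matrices of these laws have a common diagonal and dominate $\bm I/4$.

Denote the three groups of coordinates by $(\bm x,\bm y,z)$, and let $F=\frac1D\sum_ix_iy_iz$. At step $k$ use $\bm w=\sgn\bm x_{k-1}$, where $\bm x_{k-1}$ is the first group of $\bm S_{k-1}$. Each $x_{k-1,i}$ is a sum of $k-1$ independent signs, so Khintchine's inequality gives
\[
\E F(\bm S_n/\sqrt n)=\frac1{4n^{3/2}}\sum_{k=1}^n\frac1D\sum_i\E|x_{k-1,i}|\ge c_1>0 .
\]
For $\bm M\in\mathscr M(\Gamma)$, the first group is a standard Brownian motion orthogonal to the other two. By It\^o's formula,
\[
\E F(\bm M_1)\le\frac1{4D}\int_0^1\E\max_{\bm w\in\mathcal W}\ip{\bm w,\bm x_t}\,dt\le\frac14\sqrt{\frac{2\log|\mathcal W|}{D}}\le\frac{c_1}2
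\]
if $C_2$ is large. Thus, for some $i$, the two laws of $(x_i,y_i,z)$ have product moments that differ by at least $c_1/2$.

Both laws have fourth moments bounded by an absolute constant. The set of pairs of laws on $\R^3$ with these two properties is weakly compact and contains no pair of equal laws. If $\dK$ or $\dI$ tended to zero along a convergent sequence of such pairs, the two limits would coincide. Hence both distances are bounded below by an absolute constant. \qed

\subsection{Proof of Theorem~\ref{thm:menu}}

The proof has five steps. We build a menu, and a discrete martingale for which a certain product of two numbers vanishes. We then show that the product nearly vanishes for any nearby continuous martingale, and that this martingale must use the moves essentially in the intended order. Finally we show that these two properties are incompatible. We need the following lemma, proved in Appendix~\ref{app:support}.

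\begin{lemma}\label{lem:frame}
For every large $r$ there are $2^s\le Cr$ pairs $\bm h_i,\bm h_i'\in\{\pm1\}^{2r}$ such that
\begin{itemize}
\item[(a)] $2^{-s}\sum_i|\ip{\bm h_i,\bm u}\ip{\bm h_i',\bm v}|\ge c|\bm u||\bm v|$ for all $\bm u,\bm v\in\R^{2r}$;
\item[(b)] in each of these vectors, the sum of the odd entries and the sum of the even entries are at most $C\sqrt{r\log r}$ in absolute value.
\end{itemize}
\end{lemma}

Let $\kappa\ge2$ be an absolute integer, fixed at the end, and let $\varepsilon>0$ be small. Take $r$ even and large in terms of $\kappa$ and $\varepsilon$, and then take $L$ large. Put
\[
N=r^L,\qquad\vartheta=N^{-\varepsilon},\qquad\eta=\vartheta^\kappa,\qquad n_0=\lceil N\vartheta^{-2}\rceil,
\]
and suppose that $n\ge n_0$. Since $r$ is large, $(C_\kappa\log r)^L\le\vartheta^{-1/2}$ for each of the constants $C_\kappa$ below. We write $O^*(x)$ for a quantity bounded by $\vartheta^{-C}x$ for large $L$, with $C$ \emph{not depending on} $\kappa$ or $\varepsilon$.

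\paragraph{Step 1: Construct the menu.}
Take a complete $r$-ary tree with its $N$ leaves at level $0$ and its root at level $L$. We use real variables, called registers, that start at zero. Leaf $j$ has a register $x_j$. Each other node has registers $\bm y\in\R^{2r}$ and $\rho,\rho'\in\R$. Each level $l\ge1$ has $s$ coin registers, and together these form a vector $\bm\zeta\in\R^{sL}$.

A string $\bm\omega\in\{\pm1\}^{sL}$ encodes an index $i_l\in[2^s]$ for each level. Given $\bm\omega$, attach a pair of numbers to each node. Leaf $j$ gets $(1-x_j,1+x_j)$. A node at level $l\ge1$ gets
\begin{equation}\label{eq:pair}
\big(\ip{\bm h_{i_l},\bm z-\bm y}+\rho,\ \ip{\bm h'_{i_l},\bm z+\bm y}+\rho'\big),
\end{equation}
where $\bm z\in\R^{2r}$ is the concatenation of the pairs of its children. Let $(a_{\bm\omega},b_{\bm\omega})$ be the pair at the root. These are affine functions of the registers, with coefficients at most $2^{L+1}$ in absolute value. By Lemma~\ref{lem:frame}(b), their constant terms are at most $(C\sqrt{r\log r})^L\le\sqrt{n_0}$ in absolute value.

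The moves are grouped into $J=1+(s+2)L$ ordered stages. The source stage comes first. Then, for $l=1,\dots,L$, come the certificate stage, the $s$ coin stages and the rounding stage of level $l$. Let $\mathbb A=\{0\}\cup\{\pm2^k:1\le2^k\le2(8r)^L\}$. All signs below are uniform and independent.
\begin{itemize}
\item A \emph{source} move adds $(\pm1,\pm1)$ to one of the pairs $(x_{2j-1},x_{2j})$.
\item A \emph{certificate} move adds $\pm\bm u/\|\bm u\|_1$ to the register $\bm y$ of one node of the level. Here $\bm u\in\mathbb A^{2r}$ is any nonzero vector with $u_{2k-1}u_{2k}=0$ for all $k$.
\item A \emph{coin} move adds $\pm1$ to the coin register of its stage.
\item A \emph{rounding} move adds $\pm1$ to a single register $\rho$ or $\rho'$ of the level.
\end{itemize}
The order of the stages is enforced by extra registers $\bm\xi_t,\bm v_t\in\R^3$ for each stage $t$. Every move of stage $t$ comes in one version for each $g\in\eta\mathbb Z\cap[-1,1]$. This version also adds a uniform $\bm\epsilon\in\{\pm1\}^3$ to $\bm\xi_t$, and adds $g\bm\epsilon$ to $\bm v_t$. Put $\bar\xi_t=\sum_{t'<t}\xi_{t',1}$.

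The coordinates of the martingale are the registers, the $\bar\xi_t$, and the linear parts of $\ip{\bm\omega,\bm\zeta}$, $\ip{\bm\omega,\bm\zeta}+\vartheta^4a_{\bm\omega}$ and $\ip{\bm\omega,\bm\zeta}+\vartheta^4b_{\bm\omega}$ for all $\bm\omega$. Let $F_0,F_1,F_2$ be the maxima over $\bm\omega$ of these three affine functions. A move changes $a_{\bm\omega}$ and $b_{\bm\omega}$ by at most $2^{L+2}\le1/\vartheta$, so all increments lie in $[-1,1]$.

The menu consists of the point mass at zero and, for each move, the law that makes this move with probability $n_0/n$ and otherwise stays put. Since $|\mathbb A|=O(\log N)$ and $2^{sL}\le N/\vartheta$,
\begin{equation}\label{eq:size}
K,\ d,\ n_0\le N^{1+(\kappa+2)\varepsilon}.
\end{equation}

\paragraph{Step 2: Construct the discrete martingale.}
Go through the stages in order, repeating any step at which no move is made, and stay put at the end. Make each source move once. In a coin stage, run the register until it equals $\pm\lceil\sqrt N\rceil$; the resulting signs define $\bm\omega$. In a certificate stage, at each node with $\bm z\ne\bm0$, use $\bm u=\bm z$ until $\bm y=\pm\bm z$. Then one entry of \eqref{eq:pair} is zero. In a rounding stage, move the other entry until it hits $\mathbb A$, which at most doubles its absolute value. By induction, every pair lies in $\mathbb A^2$ and has product zero, so the required certificate moves exist. Throughout stage $t$, use the $g$ nearest to $\bar\xi_t/\sqrt{n_0}$.

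Let $T$ be the number of moves that this procedure needs, and let $q=2\kappa+2$. Given the coins, the pairs at one level are i.i.d. Let $\mathsf m_l$ bound the conditional $L^{2q}$ norms of their entries, with $\mathsf m_0=2$. Lemma~\ref{lem:frame}(b) bounds the mean of $\ip{\bm h_{i_l},\bm z}$, and the Marcinkiewicz--Zygmund inequality bounds its fluctuation. The same holds for $\bm h'_{i_l}$. Thus we may take $\mathsf m_l=C_\kappa\sqrt{r\log r}\,\mathsf m_{l-1}$.

The exit time of a simple random walk from an interval of length $k$ has $L^q$ norm at most $C_\kappa k^2$. At a given node our intervals have length at most $2\|\bm z\|_1$. Therefore
\[
\|T\|_{L^q}\le C_\kappa\Big(JN+\sum_{l=1}^Lr^{L-l}(r\,\mathsf m_{l-1})^2\Big)\le N/\vartheta,
\]
and so $\PP(T>n_0\vartheta^{1/2})\le\vartheta^{q/2}=\eta\vartheta$. The $n$ steps allow at least $n_0/2$ moves, except with probability $e^{-n_0/8}$.

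From now on we measure the registers, the coordinates and $a_{\bm\omega},b_{\bm\omega}$ in units of $\sqrt{n_0}$. Put $\zeta_*=\lceil\sqrt N\rceil/\sqrt{n_0}\in[\vartheta/2,2\vartheta]$ and $A=\max_{\bm\omega}\max(|a_{\bm\omega}|,|b_{\bm\omega}|)$. Changing one sign of $\bm\omega=\sgn\bm\zeta$ lowers $\ip{\bm\omega,\bm\zeta}$ by $2|\zeta_t|$. Hence
\begin{equation}\label{eq:mux}
(F_1-F_0,\,F_2-F_0)=\vartheta^4(a_{\sgn\bm\zeta},\,b_{\sgn\bm\zeta})\qquad\text{if }\min_t|\zeta_t|\ge\vartheta/4\text{ and }A\le\vartheta^{-2}.
\end{equation}
By the bound on $T$ and Azuma's inequality, the following hold with probability at least $1-\eta$. The procedure finishes, $A\le\vartheta^{-2}$, and
\begin{equation}\label{eq:rel}
|\zeta_t|=\zeta_*\ \text{ for all coins},\qquad\|\bar\xi_t\bm\xi_t-\bm v_t\|_\infty\le\eta\ \text{ for all stages},\qquad\min_{i=1,2}|F_i-F_0|=0 .
\end{equation}
On the same event, all the variables in \eqref{eq:rel} have entries in $[-1,1]$.

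\paragraph{Step 3: Transfer the relations.}
Suppose that some $\bm M\in\mathscr M(\Gamma)$ satisfies
\begin{equation}\label{eq:contra}
\dI(\bm S_n/\sqrt n,\bm M_1)\le\eta^5\sqrt{n_0/n}.
\end{equation}
Multiply $\bm M$ by $\sqrt{n/n_0}$. In our units the distance is then at most $\eta^5$, and the covariance rate of $\bm M$ is a sub-convex combination of the covariances of the moves. In particular, the coordinates of $\bm M$ are the same linear functions of its registers as before.

Let $\Psi:\R^d\to\R^3$ have components that are maxima of shifted coordinates, and let $E\subset[-1,1]^3$ be closed. Let $E^\eta$ be its $\eta$-neighborhood in $\|\cdot\|_\infty$. We claim that
\[
\PP(\Psi(\bm M_1)\in E^\eta)\ge\PP(\Psi(\bm S_n/\sqrt{n_0})\in E)-C\eta .
\]
Indeed, $\{\Psi\le\bm p+t\bm1\}=\mathcal A^t$ for a hyper-rectangle $\mathcal A$ depending on $\bm p$. Sum \eqref{eq:dist} over the $O(\eta^{-3})$ points $\bm p\in\eta\mathbb Z^3\cap[-3,3]^3$. We find $t\in[0,\eta]$ for which the two distribution functions differ by $O(\eta)$ in total over the shifted grid. By inclusion--exclusion, the same is true of the probabilities of the grid cells. The claim follows.

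Each scalar relation in \eqref{eq:rel} involves at most three such maxima. So it holds for $\bm M_1$ up to an error $C\eta$, with probability at least $1-C\eta$. The coordinates of $\bm M_1$ are sub-Gaussian with variance proxy one. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:mom}
\E(|\zeta_t|-\zeta_*)^2\lesssim\eta^{1/2},\qquad\E|\bar\xi_t\bm\xi_t-\bm v_t|^2\lesssim\eta^{1/2}.
\end{equation}
Moreover $\PP(A>1+u/\vartheta)\le2^{sL+2}e^{-u^2/2}$. So \eqref{eq:mux} applies, and outside an event of probability $O^*(\eta)$,
\begin{equation}\label{eq:small}
\min_t|\zeta_t|\ge\vartheta/4,\qquad A\le\vartheta^{-2},\qquad|a_{\sgn\bm\zeta}\,b_{\sgn\bm\zeta}|=O^*(\eta).
\end{equation}

\paragraph{Step 4: Put the stages in order.}
Registers of different stages are orthogonal martingales. Let $T_t=\ip{\xi_{t,1}}$ be the time that $\bm M$ has spent on moves of stage $t$, and let $T_{<t}=\sum_{t'<t}T_{t'}$. The martingale $\bar\xi_t\bm\xi_t-\bm v_t$ is the sum of the orthogonal martingales $\int\bm\xi_t\,d\bar\xi_t$ and $\int\bar\xi_t\,d\bm\xi_t-\bm v_t$. With $\lambda=\eta^{1/16}$, \eqref{eq:mom} therefore gives
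\[
\E\int_0^1|\bm\xi_t|^2\,dT_{<t}\lesssim\lambda^8 .
\]
Let $\sigma_t$ be the first time that $|\bm\xi_t|=\lambda$, or $1$ if there is no such time. The process $\bm\xi_t$ is a three-dimensional Brownian motion run with the clock $T_t$. Hence $\E T_t(\sigma_t)\le\lambda^2$. Also, having reached radius $\lambda$, it returns to radius $\lambda^3$ with probability at most $\lambda^2$. It follows that
\[
\E[T_{<t}(1)-T_{<t}(\sigma_t)]\lesssim\lambda^2+\lambda^{8}/\lambda^{6}\lesssim\lambda^2 .
\]

Define increasing stopping times by $\tau_t=\min_{t'>t}\sigma_{t'}$ for $0\le t<J$, and $\tau_J=1$. Obtain $\widetilde{\bm M}$ from $\bm M$ by keeping, for the registers of stage $t$, only their increments during $[\tau_{t-1},\tau_t]$. Tildes denote quantities computed from $\widetilde{\bm M}_1$. Since $\tau_{t-1}\le\sigma_t$, the last two estimates show that the total discarded time $T'$ satisfies $\E T'\lesssim J^2\lambda^2$.

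Consequently $\E(\zeta_t-\tilde\zeta_t)^2=O^*(\lambda^2)$. The martingales $a_{\bm\omega}-\tilde a_{\bm\omega}$ and $b_{\bm\omega}-\tilde b_{\bm\omega}$ have quadratic variation at most $\vartheta^{-2}T'$, and $\PP(T'>\lambda)=O^*(\lambda)$. By a union bound, all of them are $O^*(\lambda^{1/2})$ outside an event of probability $O^*(\lambda)$.

Given the past at time $\tau_{t-1}$, the coin $\tilde\zeta_t$ is centered. So the conditional mean of $\sgn\tilde\zeta_t$ has $L^1$ norm at most $\E\big||\tilde\zeta_t|-\zeta_*\big|/\zeta_*=O^*(\lambda)$. Using an independent uniform variable revealed at the end of the stage, we modify $\sgn\tilde\zeta_t$ into a sign $\omega_t$ that is exactly fair given the earlier stages. Then $\bm\omega=\sgn\bm\zeta$ outside an event of probability $O^*(\lambda)$. The variable $\widetilde A$ obeys the same tail bound as $A$. Thus \eqref{eq:small} and the Cauchy--Schwarz inequality give
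\begin{equation}\label{eq:upper}
\E|\tilde a_{\bm\omega}\tilde b_{\bm\omega}|=O^*(\lambda^{1/2})=O^*(\vartheta^{\kappa/32}).
\end{equation}

\paragraph{Step 5: Complete the proof.}
Return for a moment to the original units. Compute the pairs from $\widetilde{\bm M}_1$ and the fair string $\bm\omega$. Let $\Pi_l$ be the sum, over the nodes at level $l$, of the absolute value of the product of the two entries.

At level zero, $x_{2j-1}+\mathrm ix_{2j}$ is a time-changed planar Brownian motion. The function $\varphi(w)=\max(0,\log|w^4+4|)$ is subharmonic, so $\E\varphi(x_{2j-1}+\mathrm ix_{2j})\ge\log4$. It vanishes near the four points $\pm1\pm\mathrm i$ and grows logarithmically. Hence $\varphi(x+\mathrm ix')\le C(|1-x^2|+|1-x'^2|)$, and we obtain $\E\Pi_0\ge cN$.

Now consider a node at level $l\ge1$, and condition backwards through the stages of that level. No move changes both $\rho$ and $\rho'$. So, given the past at the start of the rounding stage, $\rho$, $\rho'$ and $\rho\rho'$ are centered. By Jensen's inequality, the conditional mean of the absolute product in \eqref{eq:pair} is at least $|\ip{\bm h_{i_l},\bm z-\bm y}\ip{\bm h'_{i_l},\bm z+\bm y}|$.

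Given the past at the end of the certificate stage, $\bm z$ and $\bm y$ are known and $i_l$ is uniform. By Lemma~\ref{lem:frame}(a), the conditional mean of the last expression is at least $c|\bm z-\bm y||\bm z+\bm y|$.

Finally, the symmetric bilinear form $\mathsf B(\bm u,\bm v)=\sum_k\sgn(z_{2k-1}z_{2k})(u_{2k-1}v_{2k}+u_{2k}v_{2k-1})$ has norm one. Therefore
\[
|\bm z-\bm y||\bm z+\bm y|\ge\mathsf B(\bm z-\bm y,\bm z+\bm y)=2\sum_{k=1}^r|z_{2k-1}z_{2k}|-\mathsf B(\bm y,\bm y).
\]
The form $\mathsf B$ is known at the start of the certificate stage. Every certificate move has $u_{2k-1}u_{2k}=0$, so each $y_{2k-1}y_{2k}$ is a martingale, and $\E\mathsf B(\bm y,\bm y)=0$. Summing over the nodes gives $\E\Pi_l\ge c\,\E\Pi_{l-1}$.

In units of $\sqrt{n_0}$, we conclude that $\E|\tilde a_{\bm\omega}\tilde b_{\bm\omega}|\ge c^{L+1}N/n_0\ge\vartheta^3$. This contradicts \eqref{eq:upper} when the absolute constant $\kappa$ is large enough. So \eqref{eq:contra} fails for every $\bm M$.

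Given $n\ge m$, choose the largest $L$ with $N^{1+(\kappa+2)\varepsilon}\le m$. By \eqref{eq:size} we have $K,d,n_0\le m$. For large $m$, the distance is at least $N^{1/2-5\kappa\varepsilon}n^{-1/2}\ge m^{1/2-7\kappa\varepsilon}n^{-1/2}$. Since $\varepsilon$ is arbitrary, the theorem follows. \qed

\section{Proof of supportive lemmas and propositions}\label{app:support}

\subsection{Proof of Lemma~\ref{lem:batch}}

Let $b=n/m$, and let $N_j\sim\mathrm{Poisson}(b)$ be the number of samples in round $j$. All sup-norm estimates below use Theorem~\ref{thm:nem}.

Any strategy for the game can be executed one sample at a time, with the counts $N_j$ placed in $\mathscr F_0$. Cut or extend the resulting sequence to length $n$. Since $\E|\sum_jN_j-n|\le\sqrt n$, this changes $\bm x$ by $O(\sqrt\ell\,n^{-1/4})$ in expectation. The two versions of $\bm Q$ differ by the martingale $\frac1n\sum_j(N_j-b)\bm\Sigma_{a_j}$ and by the samples cut or added. In expectation this is $O(\sqrt{\ell/n})$. Hence $V^0_m\le U_n+C\sqrt\ell\,n^{-1/4}$.

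Conversely, take an optimal Markov policy for $U_n(f)$. Give each arm $a$ a unit-rate Poisson process with i.i.d.\ marks of law $\mu_a$. A round with that arm reveals its next interval of length $b$. Run the policy, reading the marks of each arm in order, and play a round only when the required mark has not yet been revealed. Let $m'$ be the number of rounds played by the time $n$ marks have been read. It is an integrable stopping time. After it, play arm $1$ forever. The first $m$ rounds define a strategy for the game.

Let $\Lambda$ be the number of revealed but unread marks after $m'$ rounds. Which marks are read does not depend on the arrival times. For each of the at most $K_*$ arms used, the unread arrivals lie within time $b$ after the last one read. So $\E\Lambda\le K_*b\le n$. Given the read marks and all the arrival times, the unread marks are independent and centered. Wald's identities give
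\[
b\,\E m'=n+\E\Lambda\le2n,\qquad\E(n+\Lambda-bm')^2=b\,\E m',
\]
and so $b\,\E|m'-m|\le\sqrt{2n}+K_*b$.

It follows that the state after $m'$ rounds is within $C\sqrt\ell\,(\sqrt{K_*/m}+n^{-1/2})$ of $\bm W_n$ in expectation. It is also within $C(\ell\,b\,\E|m'-m|/n)^{1/2}\lesssim\sqrt\ell\,(n^{-1/4}+\sqrt{K_*/m})$ of the state after $m$ rounds. This bounds $U_n-V^0_m$. \qed

\subsection{Proof of Lemma~\ref{lem:rip}}

For independent samples, inequalities of this type go back to \citet{rv}. We combine a chaining argument based on Maurey's sampling, in the spirit of \citet{haviv}, with a self-normalized exponential inequality of the kind in \citet{delyon}.

Let $\nu_i$ be the sum of the intensities of type (1) in rounds $0,\dots,i-1$, and let $\pi_i=\mathsf N_i+\nu_i$. Since $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$, Theorem~\ref{thm:mecke} shows that $\exp\{(\mathsf N_i-\nu_i)\phi-\frac12\pi_i\phi^2\}$ is a supermartingale for every bounded $\phi$. Hence, for fixed $\lambda,u>0$, with probability at least $1-2e^{-u}$,
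\begin{equation}\label{eq:self}
|(\mathsf N_i-\nu_i)\phi|\le\tfrac\lambda2\pi_i\phi^2+u/\lambda\qquad\text{for all }i\le m .
\end{equation}

Put $L=\lceil\log_2n\rceil$ and $\mathcal V_0=\{\bm0\}$. For $1\le l\le L$, let $\mathcal V_l$ be the set of averages of $\lceil C4^l\ell\rceil$ vectors from $\{\bm0,\pm\bm e_1,\dots,\pm\bm e_d\}$. Then $\log|\mathcal V_l|\lesssim4^l\ell^2$. For $\bm v_l\in\mathcal V_l$ and $\bm v_{l-1}\in\mathcal V_{l-1}$, put
\[
\psi_l(\bm x)=(|\ip{\bm v_l,\bm x}|-2^{-l})_+,\qquad
\phi_l(t,\bm x)=k(t)(\psi_l^2-\psi_{l-1}^2)\,\bm1\{|\psi_l-\psi_{l-1}|\le2^{2-l}\}.
\]
Apply \eqref{eq:self} to all of these functions, with $\lambda=c\gamma4^l/L$ and $u=C4^l\ell^2$. For suitable constants, all the resulting inequalities hold, and $\pi_m$ has total mass at most $Cn$, with the probability stated in the lemma. We work on this event.

Let $\|\bm v\|_1\le1$ and $g(t,\bm x)=k(t)\ip{\bm v,\bm x}^2$. Draw each $\bm v_l$, $l\ge1$, as an average of independent vectors with mean $\bm v$. By Hoeffding's inequality and Fubini's theorem, there is a choice for which the set
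\[
E=\{(t,\bm x):|\ip{\bm v_l-\bm v,\bm x}|>2^{-l}\text{ for some }l\le L\}
\]
satisfies $\pi_m(E)\le1$. Outside $E$ we have $|\ip{\bm v,\bm x}|-2^{1-l}\le\psi_l\le|\ip{\bm v,\bm x}|$ for all $l$. So the indicators in the $\phi_l$ equal one there, and the sum of the $\phi_l$ telescopes. Also $|\phi_l|\lesssim2^{-l}$ everywhere. It follows that
\[
\phi_l^2\lesssim4^{-l}(g+\bm1_E),\qquad\Big|g-\sum_{l=1}^L\phi_l\Big|\lesssim\frac1n+\bm1_E .
\]
Summing \eqref{eq:self} over $l$ gives $|(\mathsf N_i-\nu_i)g|\le\frac\gamma4\pi_ig+C\ell^4/\gamma$. Since $\pi_ig\le2\nu_ig+|(\mathsf N_i-\nu_i)g|$, this implies $|(\mathsf N_i-\nu_i)g|\le\gamma\,\nu_ig+C\ell^4/\gamma$. Dividing by $3p_1n$ proves the lemma for $\|\bm v\|_1\le1$, and the general case follows by homogeneity. \qed

\subsection{Proof of Lemma~\ref{lem:frame}}

Draw the vectors uniformly and independently, with $C_3r\le2^s<2C_3r$. Let $\bm u,\bm v$ be unit vectors. By the Paley--Zygmund inequality, the set
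\[
\{(\bm h,\bm h'):|\ip{\bm h,\bm u}|\ge1/2,\ |\ip{\bm h',\bm v}|\ge1/2\}
\]
has probability at least $(3/16)^2$. Each such set is a fixed Boolean combination of four half-spaces in $\R^{4r}$, so these sets form a class of VC dimension $O(r)$. By Theorem~\ref{thm:vc}, if $C_3$ is large, then with probability at least $3/4$ every one of them contains at least a fraction $\frac12(3/16)^2$ of the pairs. This gives (a). By Hoeffding's inequality and a union bound, (b) also holds with probability at least $3/4$. \qed

\end{document}
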